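\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,mathrsfs}
\usepackage{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\V}{\mathscr{V}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{#1:}}
\newcommand{\done}{\ $\blacksquare$\medskip}

\title[A Dimension Threshold for Edgeworth Expansions]{A Sharp Dimension Threshold for Edgeworth Expansions of Resampled Linear Contrasts}
\author{Claude}
\date{Autonomous unpublished manuscript}

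\begin{document}

\begin{abstract}
We study the bootstrap distributions of all standardized linear contrasts of the mean of $n$ observations in $\R^d$, with $d/n$ bounded away from $0$ and $1$. For every data set with a nonsingular sample covariance matrix, some contrast has an Edgeworth remainder of order at least $n^{-n/(2d)}$, even after division by its own standardized $s$-th moment. A matching upper bound holds for independent observations whose one-dimensional marginals have uniformly bounded densities, on the event that the sample second moment matrix is bounded and outside an event of exponentially small probability. For such data, the usual remainder bound of order $n^{-(s-2)/2}$ holds for all contrasts if and only if $d\le n/(s-2)+O(n/\log n)$. For the same data and $\exp(-n^{1/3})\le\eta\le1$, the largest probability that a contrast gives to an interval of length $\eta$ has exact order $\eta+n^{-1/2}\eta^{1-d/n}$. We also show that $n/2+O(n/\log n)$ is the largest dimension of a subspace of weights on which the Klartag--Sodin improvement of the Berry--Esseen bound holds for all symmetric i.i.d.\ summands with a given fourth moment bound.
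\medskip

{\noindent\textsc{Key words.} Edgeworth Expansion; Bootstrap; Weak Cram\'er Condition; High Dimension; Lower Bound}
\medskip

{\noindent\textsc{AMS Classification: 60F05, 62E20, 62G09}}
\end{abstract}

\maketitle

\section{Introduction}

Let $X_1,\dots,X_n$ be observations in $\R^d$ with sample mean $\overline X_n$ and a nonsingular sample covariance matrix $\hat V_n\equiv n^{-1}\sum_i(X_i-\overline X_n)(X_i-\overline X_n)'$. Let $\overline X_n^*$ be the mean of $n$ draws with replacement from the observations. Each unit vector $u$ defines a standardized contrast
\begin{equation}\label{contrast}
\frac{\sqrt n\,u'(\overline X_n^*-\overline X_n)}{(u'\hat V_nu)^{1/2}}.
\end{equation}
We ask how large $d$ can be if the conditional distribution of (\ref{contrast}) is to have an Edgeworth expansion for all $u$ at once, so that $u$ may be chosen after seeing the data. For the expansion based on $s$ moments, the natural bound on the remainder is
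\begin{equation}\label{target}
C\rho_s\,n^{-(s-2)/2},
\end{equation}
where $\rho_s$ is the standardized $s$-th absolute sample moment of $u'X_1,\dots,u'X_n$, and $C$ does not depend on $u$, $n$ or $d$. Directions dominated by a few observations are allowed for through $\rho_s$, so a failure of (\ref{target}) is not a failure of a moment condition.

In a fixed dimension, expansions of bootstrap distributions go back to \cite{Singh} and are treated in \cite{Hall}. \cite{AP} introduced a weak Cram\'er condition, under which the modulus of the characteristic function is at most $1-c\|t\|^{-b}$ for large $t$. They showed that it holds for generic distributions on the line with at least three atoms. \cite{Song} gave a finite sample bound of order $n^{-(s-2)/2}$ under this condition when $b<2/\max\{s-3,1\}$, and applied it to the empirical measure to study bootstrap expansions and the modulus of continuity of the bootstrap distribution. That paper points out that such an application requires knowing how the parameters of the condition depend on the number of atoms. Its constants depend on $d$ in an unspecified way.

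This paper determines how far that approach extends when $d$ is proportional to $n$. The first result is a lower bound that needs no assumption on how the data were generated. Some contrast always has a remainder of at least $c\rho_s^2n^{-n/(2d)}$. Hence (\ref{target}) fails once $d/n$ exceeds $1/(s-2)$ by a fixed amount, however smooth the population is. The second result shows that this is the only obstruction for independent data with bounded marginal densities and a bounded sample second moment matrix, when $d/n$ is bounded away from one. Outside an event of probability $2e^{-n}$, the remainder is at most
\[
C\left(\rho_s\,n^{-(s-2)/2}+n^{-n/(2d)}\right)
\]
for every contrast. Thus $k$ observations per dimension allow an accuracy of $n^{-k/2}$ and no more. Under the same assumptions we find the exact weak Cram\'er exponent of the empirical measure, and the exact order of the modulus of continuity over half-spaces down to the scale $\exp(-n^{1/3})$. The results compare a resampling distribution with its own expansion. They make no claim about consistency of the bootstrap.

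The results cover the wild bootstrap as well, and hence weighted sums $\sum_i\theta_i\xi_i$ of i.i.d.\ variables. \citet[Corollary 3.8]{KS} showed that, for symmetric summands, the Berry--Esseen bound $C\sum_i|\theta_i|^3$ improves to $C\sum_i\theta_i^4$ for all unit vectors $\theta$ outside a set of exponentially small measure. \cite{Bobkov20} obtained Edgeworth corrections for typical $\theta$. We show that the improved bound can hold on an entire subspace of dimension $n/2$, and that this dimension is optimal up to $O(n/\log n)$. There is a corresponding statement at every higher order.

On the line, the connection between Edgeworth remainders and Diophantine approximation was studied by \cite{Bobkov18} and \cite{DF}. In growing dimension, \cite{Zhilova} gives dimension-free bounds of order $n^{-1/2}$ over half-spaces, and \cite{Koike} gives expansions over rectangles. We are not aware of an earlier result on the threshold considered here.

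Our upper bounds use methods from Littlewood--Offord theory. \cite{RV09} used nets to show that a random subspace has little arithmetic structure, and \cite{KS} turned such arithmetic information into Berry--Esseen bounds. The use of level sets of a characteristic function and of their dual sets is due to \cite{Halasz} and \cite{NV}. The closest result to our Proposition \ref{prop:count} is the net theorem of Tao and Vu (see \citealp[Theorem 1.12]{NV}). It concerns polynomially large small ball probabilities and loses a factor $n^\varepsilon$ per coordinate, whereas we can afford to lose only a constant. The lower bound uses the sub-Gaussian property of lattice Gaussian measures due to \cite{Ban}.

\section{A Lower Bound for the Edgeworth Remainder}

\subsection{Resampling Schemes}

Throughout, an integer $s\ge3$ and numbers $\bar\rho\ge1$, $L\ge1$ and $\kappa\in(0,1/2)$ are fixed. Unless stated otherwise, $c$, $C$ and $n_0$ are positive constants that depend only on $(s,\bar\rho,L,\kappa)$ and may change from line to line. We write $a\asymp b$ for $cb\le a\le Cb$. The Euclidean norm is $\|\cdot\|$, and $\Sp(\V)$ is the unit sphere of a subspace $\V\subset\R^n$.

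\begin{definition}
A \textit{scheme} is a random vector $(\xi_1,\dots,\xi_n)$, independent of the data, of one of the following two kinds.

(i) \textit{Efron's scheme}: $\xi_i=N_i-1$, where $(N_1,\dots,N_n)$ is multinomial with $n$ trials and equal cell probabilities.

(ii) A \textit{multiplier scheme}: the $\xi_i$ are i.i.d.\ with $\E\xi_i=0$, $\E\xi_i^2=1$ and $\E|\xi_i|^s\le\bar\rho$.

A \textit{lattice scheme} is either Efron's scheme or a multiplier scheme with values in $a+h\Z$ for some $a\in\R$ and $h\ge1$.
\end{definition}

All two-point multipliers, including random signs, give lattice schemes. For a unit vector $\theta\in\R^n$, let $Q_\theta$ be the distribution of $\sum_i\theta_i\xi_i$. \textit{Statements about $Q_\theta$ under Efron's scheme are made only for vectors and subspaces orthogonal to $(1,\dots,1)$.} In that case $Q_\theta$ is the distribution of the sum of $n$ independent uniform draws from $\theta_1,\dots,\theta_n$. In particular, the distributions of the contrasts (\ref{contrast}) are the $Q_\theta$ with $\theta\in\Sp(\V_n)$, where
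\begin{equation}\label{Vn}
\V_n\equiv\left\{\left(t'(X_i-\overline X_n)\right)_{i=1}^n:t\in\R^d\right\}.
\end{equation}
This subspace has dimension $d$ when $\hat V_n$ is nonsingular. A multiplier scheme on $\V_n$ gives the wild bootstrap.

Let $\chi_r$ be the $r$-th cumulant of $Q_\theta$, and let $\tilde P_j(z)$ be the coefficient of $w^j$ in $\exp(\sum_{r=3}^s\chi_rz^rw^{r-2}/r!)$. The Edgeworth expansion $\tilde Q_{\theta,s}$ is the signed measure with Fourier transform $e^{-t^2/2}\sum_{j=0}^{s-2}\tilde P_j(\ii t)$, as in \cite{BR} and \cite{Song}. Define
\[
\Delta_s(\theta)\equiv\sup_{x\in\R}\left|(Q_\theta-\tilde Q_{\theta,s})((-\infty,x])\right|,\qquad
\omega(\theta;\eta)\equiv\sup_{x\in\R}Q_\theta([x,x+\eta]),
\]
and
\[
\rho_s(\theta)\equiv\frac1n\sum_{i=1}^n|\sqrt n\,\theta_i|^s,\qquad
\ell_s(\theta)\equiv\sum_{i=1}^n|\theta_i|^s=\rho_s(\theta)\,n^{-(s-2)/2}.
\]
Then $\rho_s(\theta)\ge1$ and $\ell_s(\theta)\le1$, and the bound (\ref{target}) reads $\Delta_s(\theta)\le C\ell_s(\theta)$.

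\subsection{A Lower Bound on an Arbitrary Subspace}

The results of this subsection are deterministic. They apply to $\V_n$ for every data set with nonsingular $\hat V_n$.

\begin{theorem}\label{thm:lower}
Let $n\ge n_0$, and let $\V\subset\R^n$ be any subspace of dimension $d\ge\kappa n$. There is a $\theta\in\Sp(\V)$ such that, for every lattice scheme,
\begin{equation}\label{lower}
\Delta_s(\theta)\ge c\,\rho_s(\theta)^2\,n^{-n/(2d)}\ge c\,n^{(s-2-n/d)/2}\,\ell_s(\theta).
\end{equation}
For any $M\ge1$, the same holds with $\tilde Q_{\theta,s}$ replaced by any finite signed measure whose density is bounded by $M$ in absolute value. In that case $\theta$, $c$ and $n_0$ depend also on $M$.
\end{theorem}

The last statement shows that no other smooth approximation avoids the bound. The cause is that $\V$ passes close to a nonzero integer vector of length $O(n^{n/(2d)})$, and in that direction $Q_\theta$ is nearly a lattice distribution. Minkowski's theorem provides such a vector, but the vector may be concentrated on a few coordinates. Then $\ell_s(\theta)$ is large and (\ref{target}) is not contradicted. The main step in the proof is to find such a vector with a controlled $s$-th moment. For the modulus of continuity, Minkowski's theorem is enough.

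\begin{proposition}\label{prop:lowermod}
There is an absolute constant $c>0$ such that, for every subspace $\V\subset\R^n$ of dimension $d\ge1$, every lattice scheme and every $0<\eta\le1$,
\[
\sup_{\theta\in\Sp(\V)}\omega(\theta;\eta)\ge c\left(\eta+n^{-1/2}\eta^{1-d/n}\right).
\]
\end{proposition}

\section{Matching Upper Bounds for Resampling Distributions}

\subsection{The Weak Cram\'er Condition for the Empirical Measure}

Let $\mathscr P_n(L)$ be the collection of joint distributions of independent random vectors $X_1,\dots,X_n$ in $\R^d$ such that $u'X_i$ has a density bounded by $L$, for every $i$ and every unit vector $u$. Define the event
\[
\mathscr E_n(L)\equiv\left\{\frac1n\sum_{i=1}^n(t'X_i)^2\le L^2\|t\|^2\text{ for all }t\in\R^d\right\}.
\]
Standard normal data belong to $\mathscr P_n(3)$. For such data with $d\le n$, Gaussian concentration of the largest singular value gives $P(\mathscr E_n(3))\ge1-e^{-n/2}$. More generally, suppose that $d\le n$ and the entries are i.i.d., centered and sub-Gaussian with a bounded density. Then, for a suitable $L$, the distribution belongs to $\mathscr P_n(L)$ and $\mathscr E_n(L)$ fails with exponentially small probability (\citealp{RV15}; \citealp[Proposition 2.3]{RV09}).\footnote{An assumption that excludes lattice data is needed even for $d=1$. In the arXiv version of \cite{Song}, the hypothesis of Proposition 3.2 admits two-point distributions, by Proposition 3.3 there. The empirical measure is then supported on a lattice and satisfies no weak Cram\'er condition, so that proposition needs a stronger hypothesis. Our proofs do not use it.}

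Following \cite{Song}, we say that a distribution with characteristic function $\phi$ satisfies the weak Cram\'er condition with parameter $(b,c,R)$ if $|\phi(t)|\le1-c\|t\|^{-b}$ whenever $\|t\|>R$. Put
\[
\hat\phi_n(t)\equiv\frac1n\sum_{j=1}^ne^{\ii t'X_j},\qquad
\psi(t)\equiv\sqrt{2(1-|\hat\phi_n(t)|)},\qquad
b_n\equiv\frac{2d}{n-1-d}.
\]
In the next two propositions the constants depend only on $(L,\kappa)$.

\begin{proposition}\label{prop:cramer}
(i) Let $n\ge n_0$, $1\le d\le(1-\kappa)n$ and $P\in\mathscr P_n(L)$. On $\mathscr E_n(L)$, outside an event of probability at most $e^{-n}$,
\[
|\hat\phi_n(t)|\le1-c\,\|t\|^{-b_n}\left(1+\log_2\|t\|\right)^{-4/(n-1-d)}\quad\text{for all }\|t\|\ge1.
\]

(ii) The empirical measure of $n\ge d+2$ points in $\R^d$ never satisfies the weak Cram\'er condition with $b<b_n$.
\end{proposition}

Part (i) gives the weak Cram\'er condition for every $b>b_n$. For $b=2(d+2)/(n-1-d)$, it gives the condition with $R=1$ and with $c$ free of $n$ and $d$. When $d=1$, $b_n$ is the generic exponent $2/(n-2)$ of \cite{AP}. For $s\ge4$, the restriction $b_n<2/(s-3)$ of \cite{Song} becomes $(s-2)d<n-1$, which agrees with the threshold in Theorem \ref{thm:lower}.

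The weak Cram\'er condition bounds the height of the peaks of $|\hat\phi_n|$. We also need to bound their number along each line. A subset of $\R$ is called $a$-separated if its distinct points are at distance at least $a$.

\begin{proposition}\label{prop:count}
Let $n\ge n_0$, $1\le d\le(1-\kappa)n$ and $P\in\mathscr P_n(L)$, and put $H_n\equiv\exp(2n^{1/3})$. On $\mathscr E_n(L)$, outside an event of probability at most $e^{-n}$, the following holds for all unit vectors $u$, all $1\le H\le H_n$ and all $n^{-1/2}\le\delta\le n^{-1/4}$. Every $1$-separated subset of
\[
D_u(H,\delta)\equiv\{\tau\in[1,H]:\psi(\tau u)\le\delta\}
\]
has at most $C\delta(H/\delta)^{d/n}$ elements.
\end{proposition}

\subsection{Expansions for All Contrasts}

\subsubsection{The Remainder}

Let $\mathscr G_n$ be $\mathscr E_n(L)$ with the exceptional events of Propositions \ref{prop:cramer} and \ref{prop:count} removed. It does not depend on $s$ or on the scheme, and
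\begin{equation}\label{good}
P(\mathscr G_n)\ge P(\mathscr E_n(L))-2e^{-n}\quad\text{for all }P\in\mathscr P_n(L).
\end{equation}

\begin{theorem}\label{thm:upper}
Let $n\ge n_0$ and $1\le d\le(1-\kappa)n$. On $\mathscr G_n$, the subspace $\V_n$ has dimension $d$, and for every scheme and every $\theta\in\Sp(\V_n)$,
\[
\Delta_s(\theta)\le C\left(\rho_s(\theta)\,n^{-(s-2)/2}+n^{-n/(2d)}\right).
\]
For multiplier schemes, the same holds for the uncentered subspace $\{(t'X_i)_{i=1}^n:t\in\R^d\}$.
\end{theorem}

No Cram\'er condition is placed on the multipliers. Together with Theorem \ref{thm:lower}, the theorem determines the growth of the best constant in (\ref{target}).

\begin{corollary}\label{cor:threshold}
Let $n\ge n_0$ and $\kappa n\le d\le(1-\kappa)n$. On $\mathscr G_n$, for every lattice scheme,
\begin{equation}\label{bestconst}
1+\sup_{\theta\in\Sp(\V_n)}\frac{\Delta_s(\theta)}{\ell_s(\theta)}\asymp1+n^{(s-2-n/d)/2}.
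\end{equation}
If also $d\ge n/(s-2)$, then, for a constant $\rho_0$ that depends only on $(s,\bar\rho,L,\kappa)$,
\begin{equation}\label{bounded}
\sup\left\{\Delta_s(\theta):\theta\in\Sp(\V_n),\ \rho_s(\theta)\le\rho_0\right\}\asymp n^{-n/(2d)}.
\end{equation}
\end{corollary}

The right side of (\ref{bestconst}) stays bounded exactly when $d\le n/(s-2)+O(n/\log n)$. For an example, take $n=2d$ standard normal observations and any fixed $s\ge4$. By (\ref{bounded}), with high probability the worst remainder among contrasts with a bounded $s$-th moment has exact order $1/n$. Adding further terms to the expansion does not reduce this order.

\subsubsection{The Modulus of Continuity}

In a fixed dimension, Corollary 3.1 of \cite{Song} concerns a bound of the form $C(\eta+n^{-(s-2)/2})$ for the bootstrap probability of the shell of width $\eta$ around a convex set. For half-spaces, the next theorem gives the exact order in growing dimension.

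\begin{theorem}\label{thm:mod}
Let $n\ge n_0$ and $1\le d\le(1-\kappa)n$. On $\mathscr G_n$, for every lattice scheme and all $\exp(-n^{1/3})\le\eta\le1$,
\[
\sup_{\theta\in\Sp(\V_n)}\omega(\theta;\eta)\asymp\eta+n^{-1/2}\eta^{1-d/n}.
\]
The upper bound holds for every scheme.
\end{theorem}

Within this range, the family of distribution functions is Lipschitz above the scale $n^{-n/(2d)}$, and has H\"older exponent exactly $1-d/n$ below it. Some lower limit on $\eta$ is necessary, since Efron's scheme has an atom of mass at least $n!/n^n$. We do not claim that the limit $\exp(-n^{1/3})$ is optimal.

\subsubsection{Subspaces of Weights}

The following consequence involves no data. Its form resembles the orthogonal decomposition of \cite{Kashin}.

\begin{corollary}\label{cor:kashin}
Let $s\ge4$ and $n\ge n_0$. Here $C$ and $n_0$ depend only on $(s,\bar\rho)$.

(i) If $s-2$ divides $n$, then $\R^n$ is the orthogonal sum of $s-2$ subspaces of dimension $n/(s-2)$ such that $\Delta_s(\theta)\le C\sum_i|\theta_i|^s$ for every multiplier scheme and every unit vector $\theta$ in any one of these subspaces.

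(ii) Suppose that, for random signs, $\Delta_s(\theta)\le A\sum_i|\theta_i|^s$ on the unit sphere of a subspace of dimension $d$, where $A\ge2$. Then $d\le n/(s-2)+Cn\log A/\log n$.
\end{corollary}

For $s=4$ and $\E\xi_i^3=0$, the expansion differs from the standard normal distribution $\Phi$ by $O(\sum_i\theta_i^4)$. For large even $n$, therefore, $\R^n$ splits into two orthogonal halves on whose unit spheres
\[
\sup_x\Big|P\Big\{\sum_i\theta_i\xi_i\le x\Big\}-\Phi(x)\Big|\le C\sum_i\theta_i^4.
\]
For random signs, a subspace with this property has dimension at most $n/2+O(n/\log n)$.

\section{Proofs}

We write $\lambda$ for Lebesgue measure on $\R$, and $\Pi$ for the orthogonal projection onto $\V$. We begin with two lemmas for the lower bounds.

\begin{lemma}\label{lem:lattice}
Let $v\in\V$, $z\in\Z^n$ and $\delta>0$ satisfy $\|v-z\|\le\delta\le1/2\le\|v\|$, and let $\theta=v/\|v\|$. For every lattice scheme, there is a closed interval $I$ of length $4\delta/\|v\|$ with $Q_\theta(I)\ge1/(20\|v\|)$.
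\end{lemma}

\pf{Proof} For $y\in\R^n$ put $S(y)\equiv\sum_iy_i\xi_i$. Under every scheme $\E S(y)^2\le\|y\|^2$. By Chebyshev's inequality, with probability at least $1/2$ we have both $|S(v-z)|\le2\delta$ and $|S(v)|\le2\|v\|$. On this event $|S(z)|\le4\|v\|$. The values of $S(z)$ lie in a $1$-separated set, so at most $8\|v\|+1\le10\|v\|$ of them occur on the event. For one of these values $x$, we have $P\{|S(v)-x|\le2\delta\}\ge1/(20\|v\|)$.\done

\begin{lemma}\label{lem:flat}
Let $0<\delta\le1/2$. There are $C$ and $n_0$, depending only on $(s,\kappa,\delta)$, such that for $n\ge n_0$ every subspace $\V\subset\R^n$ of dimension $d\ge\kappa n$ contains a vector $v$ with
\[
\|v\|\ge1,\qquad\operatorname{dist}(v,\Z^n)\le\delta,\qquad\|v\|\,\rho_s(v/\|v\|)^2\le Cn^{n/(2d)}.
\]
\end{lemma}

\pf{Proof} Put $\sigma\equiv\delta/(2\sqrt n)$. For $T>0$ define
\[
\Sigma_T\equiv T^2\Pi+\sigma^2(I_n-\Pi),\qquad Z(T)\equiv\sum_{z\in\Z^n}\exp\left(-\tfrac12z'\Sigma_T^{-1}z\right).
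\]
By Poisson summation, for every $y\in\R^n$,
\begin{equation}\label{poisson}
\sum_{z\in\Z^n}e^{-\frac12(z-y)'\Sigma_T^{-1}(z-y)}=(2\pi)^{n/2}T^d\sigma^{n-d}\sum_{k\in\Z^n}e^{-2\pi^2k'\Sigma_Tk}\cos(2\pi k'y).
\end{equation}
Hence the left side is largest at $y=0$, and $Z(T)\ge(2\pi)^{n/2}T^d\sigma^{n-d}$.

Let $z$ be a random integer vector with probabilities $\exp(-\frac12z'\Sigma_T^{-1}z)/Z(T)$, and let $v\equiv\Pi z$. Completing the square and using that (\ref{poisson}) is largest at zero, we get $\E e^{y'z}\le e^{y'\Sigma_Ty/2}$ for all $y$. It follows that $\E(y'z)^2\le y'\Sigma_Ty$ and $\E|y'z|^s\le C(y'\Sigma_Ty)^{s/2}$. Taking for $y$ the columns of $I_n-\Pi$ and of $\Pi$ gives $\E\|z-v\|^2\le n\sigma^2$ and $\E\sum_i|v_i|^s\le CnT^s$. By Markov's inequality, with probability at least $1/2$,
\begin{equation}\label{upperv}
\|z-v\|\le\delta\quad\text{and}\quad\sum_{i=1}^n|v_i|^s\le CnT^s.
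\end{equation}

We now choose $T$ so that $\|v\|$ is not much smaller than $T\sqrt n$. Let $T_j\equiv2^{-j}\sigma^{1-n/d}$ for $j\ge0$. Then $T_0\ge1$ and $Z(T_0)\ge(2\pi)^{n/2}\ge e^{0.9n}$. Let $J$ be the first index with $T_J\le1/2$. Since $\Sigma_{T_J}\le I_n/4$,
\[
Z(T_J)\le\Big(\sum_{k\in\Z}e^{-2k^2}\Big)^n\le e^{0.3n}.
\]
The numbers $\beta_j\equiv\frac12(1-2^{-\kappa/s})2^{-j\kappa/s}$, $j\ge0$, sum to $1/2$. So there is a $j<J$ with $Z(T_{j+1})\le e^{-\beta_jn}Z(T_j)$. Take $T=T_j>1/2$. Since $2^j<2T_0\le Cn^{1/(2\kappa)}$, we have $\beta_jn\ge cn^{1-1/(2s)}$. Moreover,
\[
\E\exp\left(-\frac{3\|v\|^2}{2T^2}\right)=\frac{Z(T/2)}{Z(T)}\le e^{-\beta_jn},
\]
so $P\{\|v\|^2\le\beta_jnT^2/3\}\le e^{-\beta_jn/2}<1/2$ for $n\ge n_0$.

Thus some realization satisfies both (\ref{upperv}) and $\|v\|^2\ge\beta_jnT^2/3$. The latter gives $\|v\|\ge1$ for $n\ge n_0$. For this realization,
\[
\rho_s(v/\|v\|)=\frac{n^{s/2-1}\sum_i|v_i|^s}{\|v\|^s}\le C\beta_j^{-s/2}\le C2^{j/2}.
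\]
By (\ref{upperv}) and H\"older's inequality, $\|v\|\le CT_j\sqrt n\le C2^{-j}n^{n/(2d)}$. The last two bounds give the lemma.\done

The next lemma is classical (see Section 9 of \citealp{BR}). We include a short proof of the form that we use. Let $f$ and $\tilde f$ be the Fourier transforms of $Q_\theta$ and $\tilde Q_{\theta,s}$.

\begin{lemma}\label{lem:taylor}
For every scheme and every unit vector $\theta$, with $\ell=\ell_s(\theta)$, we have $|\tilde f(t)|\le Ce^{-t^2/4}$ for all $t$, and
\[
|f(t)-\tilde f(t)|\le C\ell\,|t|^3e^{-t^2/4}\quad\text{for }|t|\le t_0\equiv c\,\ell^{-1/(3(s-2))}.
\]
In particular, $\tilde Q_{\theta,s}$ has a density bounded by $C$. The constants depend only on $(s,\bar\rho)$.
\end{lemma}

\pf{Proof} Under either kind of scheme, $Q_\theta$ is the distribution of a sum of independent centered variables $Y_i$ with $\sum_i\E Y_i^2=1$ and $\sum_i\E|Y_i|^s\le\bar\rho\ell$. Put $\alpha\equiv\ell^{1/(s-2)}\le1$. H\"older's inequality gives $|\chi_r|\le C\sum_i\E|Y_i|^r\le C\alpha^{r-2}$ for $3\le r\le s$. This proves the bound on $\tilde f$, and Fourier inversion bounds the density.

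Each $Y_i$ has standard deviation at most $C\ell^{1/s}\le C\alpha^{1/3}$. For $|t|\le t_0=c\alpha^{-1/3}$ with $c\le1$ small, its characteristic function is therefore within $1/2$ of one, and the $s$-th derivative of the logarithm of that function is at most $C\E|Y_i|^s$ in modulus. Taylor's theorem gives
\[
\log f(t)=-\frac{t^2}2+q(1)+O(\ell|t|^s),\qquad q(w)\equiv\sum_{r=3}^s\frac{\chi_r(\ii t)^rw^{r-2}}{r!},
\]
and $\ell|t|^s\le1$. Let $R\equiv1/(\alpha\max\{1,|t|^3\})\ge1$. For complex $|w|\le2R$ we have $|q(w)|\le C\min\{1,|t|^3\}$. Cauchy's estimates for $e^{q(w)}-1$ then yield
\[
\Big|e^{q(1)}-\sum_{j=0}^{s-2}\tilde P_j(\ii t)\Big|\le C|t|^3R^{-(s-2)}=C\ell|t|^3\max\{1,|t|\}^{3(s-2)}.
\]
The claim follows after multiplication by $e^{-t^2/2}$.\done

\pf{Proof of Theorem \ref{thm:lower}} By Lemma \ref{lem:taylor}, it suffices to treat a signed measure $G$ with density bounded by $M$. Take $v$ from Lemma \ref{lem:flat} with $\delta=1/(160M)$, and let $\theta=v/\|v\|$. The interval of Lemma \ref{lem:lattice} satisfies
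\[
Q_\theta(I)-G(I)\ge\frac1{20\|v\|}-\frac{4\delta M}{\|v\|}=\frac1{40\|v\|}\ge c\,\rho_s(\theta)^2n^{-n/(2d)}.
\]
The left side is at most twice the supremum distance between the distribution functions. The second inequality in (\ref{lower}) follows from $\rho_s(\theta)\ge1$.\done

\pf{Proof of Proposition \ref{prop:lowermod}} Since $Q_\theta([-2,2])\ge3/4$, we have $\omega(\theta;\eta)\ge\eta/7$ for every $\theta$. Put $A\equiv\sqrt n\,\eta^{d/n-1}$. It remains to find a $\theta$ with $\omega(\theta;\eta)\ge c/A$, and we may assume that $\eta A\le1/2$.

The unit ball of $\R^n$ contains a cube of side $2/\sqrt n$. Hence the closed ellipsoid
\[
\left\{y\in\R^n:\|\Pi y\|^2+\eta^{-2}\|y-\Pi y\|^2\le A^2\right\}
\]
has volume at least $A^n\eta^{n-d}(2/\sqrt n)^n=2^n$. By Minkowski's theorem it contains a nonzero $z\in\Z^n$. Then $v=\Pi z$ satisfies $\|v-z\|\le\eta A$ and $1/2\le\|v\|\le A$. Apply Lemma \ref{lem:lattice} with $\delta=\eta A$. The resulting interval is covered by at most $5A/\|v\|$ intervals of length $\eta$, and one of them has mass at least $1/(100A)$.\done

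We turn to the upper bounds. We have
\begin{equation}\label{psi}
\psi(t)=\min_{a\in[0,2\pi]}\Big(\frac1n\sum_{j=1}^n|e^{\ii t'X_j}-e^{\ii a}|^2\Big)^{1/2}.
\end{equation}
It follows that $\psi$ is even and $\psi(t_1+t_2)\le\psi(t_1)+\psi(t_2)$. Next, let $u$ be a fixed unit vector, $g$ a fixed measurable function and $\delta>0$. Markov's inequality, applied to $\prod_j\exp(-g(u'X_j)^2/\delta^2-(u'X_j)^2)$, gives for $P\in\mathscr P_n(L)$
\begin{equation}\label{markov}
P\Big(\Big\{\frac1n\sum_{j=1}^ng(u'X_j)^2\le\delta^2\Big\}\cap\mathscr E_n(L)\Big)\le\Big(Le^{1+L^2}\int_\R e^{-g(y)^2/\delta^2-y^2}dy\Big)^n.
\end{equation}
The last integral is at most $C\sup_I\int_Ie^{-g(y)^2/\delta^2}dy$, where $I$ runs over intervals of length one.

\pf{Proof of Proposition \ref{prop:cramer}} (i) Let $m\equiv n-1-d$, so that $m\ge\kappa n/2$ for $n\ge n_0$. For $k\ge0$ put $\delta_k\equiv\varepsilon(2^{kd}(k+1)^2)^{-1/m}$, where $\varepsilon\in(0,1)$ is chosen below. The shell $\{2^k\le\|t\|\le2^{k+1}\}$ contains a $\delta_k$-net of at most $(5\cdot2^k/\delta_k)^d$ points, and $[0,2\pi]$ contains one of at most $7/\delta_k$ points. Suppose that $\mathscr E_n(L)$ holds and $\psi\le\delta_k$ somewhere in the shell. By (\ref{psi}), some pair $(t,a)$ from the nets satisfies
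\[
\frac1n\sum_{j=1}^n|e^{\ii t'X_j}-e^{\ii a}|^2\le(L+2)^2\delta_k^2.
\]
Let $g(y)=|e^{\ii\|t\|y}-e^{\ii a}|$. For any $\delta>0$, the integral of $e^{-g^2/\delta^2}$ over one period is at most $C\delta/\|t\|$. Since $\|t\|\ge1$, its integral over a unit interval is at most $C\delta$. By (\ref{markov}) and a union bound, the probability that $\mathscr E_n(L)$ holds and such a pair exists is at most
\[
(5\cdot2^k/\delta_k)^d\,(7/\delta_k)\,(C\delta_k)^n\le C^n2^{kd}\delta_k^m=\frac{C^n\varepsilon^m}{(k+1)^2}.
\]
For small $\varepsilon=\varepsilon(L,\kappa)$, the sum over $k$ is at most $e^{-n}$. Outside these events, $1-|\hat\phi_n|>\delta_k^2/2$ on the $k$-th shell for every $k$, which proves (i).

(ii) If the points lie in a hyperplane, then $|\hat\phi_n|=1$ along its normal. Otherwise, after an affine change of coordinates, $d+1$ of the points are the origin and the coordinate vectors. By Dirichlet's theorem on linear forms, for each integer $N\ge1$ there is a nonzero $q\in\Z^d$ with $\max_k|q_k|\le N$ such that $q'x$ is within $N^{-d/m}$ of an integer for each of the other $m$ points $x$. Hence $\psi(2\pi q)\le2\pi N^{-d/m}$. As $N\to\infty$, either these $q$ are unbounded, or $\psi(2\pi q)=0$ for one of them and hence for all its integer multiples. In both cases $\liminf_{\|t\|\to\infty}\|t\|^{b_n}\psi(t)^2<\infty$.\done

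\pf{Proof of Proposition \ref{prop:count}} Rounding $H$ and $\delta$ up, we may assume that they are powers of two with $1\le H\le2H_n$ and $n^{-1/2}\le\delta\le2n^{-1/4}$. There are at most $n$ such pairs for $n\ge n_0$. Fix one, and put
\[
K\equiv\lceil A\delta(H/\delta)^{d/n}\rceil,
\]
where $A$ is a large constant. We show that on $\mathscr E_n(L)$, outside an event of probability $(C/A)^n$ with $C$ free of $A$, no $D_u(H,\delta)$ contains a $1$-separated set of $K$ points. Since $K-1<A\delta(H/\delta)^{d/n}$, this proves the proposition. We may assume $K\le H$, as otherwise no such set exists.

Let $r\equiv\lceil32\log K\rceil+1\le Cn^{1/3}$. For $\nu,a\in\R^r$ define
\[
g_{\nu,a}(y)\equiv\Big(\frac1r\sum_{l=1}^r|e^{\ii\nu_ly}-e^{\ii a_l}|^2\Big)^{1/2}.
\]
Call $\nu$ \textit{spread} if its entries lie in $[h,2h]$ for some $h\in[1,H]$ and
\begin{equation}\label{spread}
\lambda\{y\in[-2,2]:g_{\nu,0}(y)\le1\}\le C_0/K,
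\end{equation}
where the absolute constant $C_0$ is fixed in Step 1. The set of spread vectors does not depend on the data.

\textit{Step 1: If $D_u(H,\delta)$ contains a $1$-separated set $\tau_1<\dots<\tau_K$, then there are a spread $\nu$ and an $a\in[0,2\pi]^r$ with}
\begin{equation}\label{smallg}
\frac1n\sum_{j=1}^ng_{\nu,a}(u'X_j)^2\le4\delta^2.
\end{equation}
Put $h\equiv\tau_K$. The points $h+\tau_k$ lie in $[h,2h]$ and satisfy $\psi((h+\tau_k)u)\le2\delta$. For $F(y)\equiv K^{-1}\sum_ke^{\ii(h+\tau_k)y}$, separation gives
\[
\int_\R|F(y)|^2e^{-y^2/2}dy=\frac{\sqrt{2\pi}}{K^2}\sum_{k,l}e^{-(\tau_k-\tau_l)^2/2}\le\frac CK.
\]
So $|F|>1/4$ on a subset of $[-2,2]$ of measure at most $C_1/K$, with $C_1$ absolute. Draw $\nu_1,\dots,\nu_r$ independently and uniformly from the points $h+\tau_k$. The inequality $g_{\nu,0}(y)\le1$ means that $r^{-1}\sum_l\cos(\nu_ly)\ge1/2$. When $|F(y)|\le1/4$, Hoeffding's inequality bounds its probability by $e^{-r/32}\le1/K$. By Fubini's theorem, some draw satisfies (\ref{spread}) with $C_0\equiv C_1+4$. Let $a_l$ attain the minimum in (\ref{psi}) at $t=\nu_lu$. Then the left side of (\ref{smallg}) equals $r^{-1}\sum_l\psi(\nu_lu)^2\le4\delta^2$.

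\textit{Step 2: If $\nu$ is spread, $a\in\R^r$, $I$ is a unit interval and $0<w\le1/4$, then}
\begin{equation}\label{level}
\lambda\{y\in I:g_{\nu,a}(y)\le w\}\le8\pi C_0\,w/K.
\end{equation}
Call the set $B$, and assume that it is nonempty. For $y,y'\in B$ the triangle inequality gives $g_{\nu,0}(y-y')\le2w$. Since the entries of $\nu$ lie in $[h,2h]$, the function $g_{\nu,0}$ is $2h$-Lipschitz, and $g_{\nu,0}(x)\ge2h|x|/\pi$ for $|x|\le1/h$.

Let $y_1,\dots,y_N$ be a maximal $1/(4h)$-separated subset of $B$. Every point of $B$ is within $1/(4h)$ of some $y_k$, and hence within $\pi w/h$ of it. Thus $\lambda(B)\le2\pi wN/h$. On the other hand, the open intervals of length $1/(4h)$ centered at the points $y_k-y_1$ are disjoint and lie in $[-2,2]$. On these intervals $g_{\nu,0}\le2w+1/4\le1$. By (\ref{spread}), $N/(4h)\le C_0/K$, and (\ref{level}) follows.

\textit{Step 3: The union bound.} Let $\delta'\equiv(2L+3)\delta$. Integrating (\ref{level}) over levels, we obtain for every spread $\nu$, every $a$ and every unit interval $I$
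\begin{equation}\label{laplace}
\int_Ie^{-g_{\nu,a}(y)^2/\delta'^2}dy\le\frac{C\delta'}K+e^{-1/(16\delta'^2)}\le\frac{C\delta}K.
\end{equation}
The last step holds for $n\ge n_0$, because $\delta'^{-2}\ge c\sqrt n$ and $K/\delta\le2\sqrt n\,H_n$.

Take a $\delta/(2H)$-net in the unit sphere of $\R^d$ with at most $(5H/\delta)^d$ points. Also take $\delta$-nets for the maximum norm, one inside the set of spread vectors and one inside $[0,2\pi]^r$. The product of the sizes of these last two nets is at most $(14H/\delta^2)^r\le\exp(Cn^{2/3})\le e^n$. On $\mathscr E_n(L)$, moving $u$, $\nu$ and $a$ to nearby net points changes the square root of the left side of (\ref{smallg}) by at most $L\delta$, $L\delta$ and $\delta$, respectively. So if (\ref{smallg}) holds, it holds for a triple from the nets with $\delta'^2$ in place of $4\delta^2$. By (\ref{markov}) and (\ref{laplace}), the probability that $\mathscr E_n(L)$ holds and such a triple exists is at most
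\[
e^n(5H/\delta)^d(C\delta/K)^n\le(C/A)^n.
\]
It remains to choose $A$ so that $n(C/A)^n\le e^{-n}$.\done

\begin{lemma}\label{lem:integrals}
Let $a>0$, $n\ge n_0$ and $1\le d\le(1-\kappa)n$, and put $\gamma\equiv\max\{d/n,1/s\}$. On $\mathscr G_n$, for every unit vector $u$,
\begin{align}
\psi(\tau u)&\ge c_0|\tau|&&\text{for }|\tau|\le1,\label{origin}\\
\int_1^He^{-an\psi(\tau u)^2}d\tau&\le Cn^{-1}(H\sqrt n)^{d/n}&&\text{for }1\le H\le H_n,\label{I1}\\
\int_1^{H_n}e^{-an\psi(\tau u)^2}\frac{d\tau}\tau&\le Cn^{-1/(2\gamma)}.&&\label{I2}
\end{align}
Here $c_0>0$ depends only on $(L,\kappa)$, and $C$ may depend also on $a$.
\end{lemma}

\pf{Proof} By Proposition \ref{prop:cramer}, $\psi(t)\ge c$ for $1\le\|t\|\le2$. For $0<\tau\le1$ and $k=\lceil1/\tau\rceil$, we have $k\tau\in[1,2]$, so $\psi(\tau u)\ge\psi(k\tau u)/k\ge c\tau/2$. This proves (\ref{origin}).

Let $n^{-1/2}\le\delta\le n^{-1/4}$. Two points of $D_u(H,\delta)$ at distance less than one are within $2\delta/c_0$ of each other, by subadditivity and (\ref{origin}). Applying Proposition \ref{prop:count} to a maximal $1$-separated subset gives
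\begin{equation}\label{measure}
\lambda(D_u(H,\delta))\le C\delta^2(H/\delta)^{d/n}\le C\delta^{2-\gamma}H^\gamma.
\end{equation}
The same proposition shows that $D_u(H,\delta)$ is empty unless $C\delta(H/\delta)^\gamma\ge1$, and hence unless $H\ge h_\delta\equiv c\delta^{1-1/\gamma}$. Using $1/\tau=\int_\tau^\infty H^{-2}dH$ and $\gamma\le1-\kappa$, we get
\begin{equation}\label{logmeasure}
\int_{D_u(H_n,\delta)}\frac{d\tau}\tau\le C\delta^{2-\gamma}\int_{h_\delta}^\infty H^{\gamma-2}dH\le C\delta^{1/\gamma}.
\end{equation}
Finally, we have the pointwise bound
\[
e^{-an\psi^2}\le\sum_{1\le k\le n^{1/4}}e^{-a(k-1)^2}\,1\{\psi\le k/\sqrt n\}+e^{-a\sqrt n/4}.
\]
Integrate it, and use (\ref{measure}) or (\ref{logmeasure}) with $\delta=k/\sqrt n$. The resulting sums over $k$ are bounded, because $1/\gamma\le s$. The last term contributes at most $H_ne^{-a\sqrt n/4}\le Cn^{-s}$. This proves (\ref{I1}) and (\ref{I2}).\done

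We use two inequalities of Esseen (see Chapters III and V of \citealp{Petrov}). If the density of $\tilde Q_{\theta,s}$ is bounded by $M$, then for all $T,\eta>0$ and an absolute constant $C$,
\begin{equation}\label{esseen}
\Delta_s(\theta)\le C\int_0^T\frac{|f(t)-\tilde f(t)|}t\,dt+\frac{CM}T,\qquad
\omega(\theta;\eta)\le C\eta\int_0^{1/\eta}|f(t)|\,dt.
\end{equation}

\pf{Proof of Theorem \ref{thm:upper}} Fix data in $\mathscr G_n$. Let $\mu=\overline X_n$, or $\mu=0$ for the uncentered subspace. For a unit vector $u$ put $\sigma^2\equiv n^{-1}\sum_i(u'(X_i-\mu))^2\le L^2$. Taking the phase $u'\mu$ in (\ref{psi}) gives $\sigma\ge\psi(u)\ge c_0$. So the subspace has dimension $d$, and its unit vectors have the form $\theta_i=u'(X_i-\mu)/(\sigma\sqrt n)$.

We claim that there are a constant $a>0$ and a random variable $W$ with values in $[1/C,C]$ such that
\begin{equation}\label{cf}
|f(t)|\le\E\exp\left(-an\,\psi(Wtu/\sqrt n)^2\right)\quad\text{for all }t,
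\end{equation}
where the expectation is over $W$ only. For Efron's scheme, $|f(t)|=|\hat\phi_n(tu/(\sigma\sqrt n))|^n$, so we may take $a=1/2$ and $W=1/\sigma$. For a multiplier scheme, let $\zeta\equiv\xi_1-\xi_2$. The inequality $x\le e^{-(1-x^2)/2}$ gives
\[
|f(t)|\le\exp\Big(-\frac12\E\sum_{i=1}^n(1-\cos(t\theta_i\zeta))\Big)\le\exp\Big(-\frac n4\,\E\,\psi\big(\zeta tu/(\sigma\sqrt n)\big)^2\Big).
\]
Since $\E\zeta^2=2$ and $\E|\zeta|^s\le2^s\bar\rho$, the event $\{1\le|\zeta|\le C\}$ has probability at least $c$. Restrict the expectation to this event and apply Jensen's inequality. This yields (\ref{cf}), with $W$ distributed as $|\zeta|/\sigma$ conditionally on the event.

By (\ref{origin}) and (\ref{cf}), for $t>0$,
\begin{equation}\label{split}
|f(t)|\le e^{-ct^2}+\E\left[\exp\left(-an\,\psi(Wtu/\sqrt n)^2\right)1\{Wt\ge\sqrt n\}\right].
\end{equation}
Apply the first inequality in (\ref{esseen}) with $T=n^s$, and write $\ell=\ell_s(\theta)$. By Lemma \ref{lem:taylor}, the range $t\le t_0$ contributes at most $C\ell$. For $t>t_0$, the function $\tilde f$ and the first term of (\ref{split}) contribute at most $C\int_{t_0}^\infty e^{-ct^2}dt/t\le C\ell$. In the second term of (\ref{split}), substitute $\tau=Wt/\sqrt n$, which is at most $H_n$ for $n\ge n_0$. By (\ref{I2}), that term contributes at most $Cn^{-1/(2\gamma)}$. Therefore
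\[
\Delta_s(\theta)\le C\left(\ell+n^{-n/(2d)}+n^{-s/2}\right),
\]
and the theorem follows because $\ell\ge n^{-(s-2)/2}$.\done

\pf{Proof of Corollary \ref{cor:threshold}} Theorems \ref{thm:lower} and \ref{thm:upper}, with $\rho_s\ge1$, give (\ref{bestconst}). Suppose that $d\ge n/(s-2)$. Then Theorem \ref{thm:upper} gives $\Delta_s(\theta)\le2C\rho_s(\theta)n^{-n/(2d)}$ for all $\theta\in\Sp(\V_n)$. The vector of Theorem \ref{thm:lower} also satisfies $\Delta_s(\theta)\ge c\rho_s(\theta)^2n^{-n/(2d)}$, so it has $\rho_s(\theta)\le\rho_0\equiv2C/c$. Both bounds in (\ref{bounded}) follow.\done

\pf{Proof of Theorem \ref{thm:mod}} The lower bound is Proposition \ref{prop:lowermod}, since $\V_n$ has dimension $d$ on $\mathscr G_n$. For the upper bound, insert (\ref{split}) into the second inequality in (\ref{esseen}) and substitute $\tau=Wt/\sqrt n$. With $H\equiv C/(\eta\sqrt n)\le H_n$, this gives
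\[
\omega(\theta;\eta)\le C\eta+C\eta\sqrt n\int_1^He^{-an\psi(\tau u)^2}d\tau,
\]
where the integral is absent if $H<1$. By (\ref{I1}), the last term is at most $Cn^{-1/2}\eta^{1-d/n}$.\done

\pf{Proof of Corollary \ref{cor:kashin}} (i) Take standard normal data with $d=n/(s-2)$, $L=3$ and $\kappa=1/s$. The uncentered subspace is uniformly distributed among the $d$-dimensional subspaces of $\R^n$, and $n^{-n/(2d)}\le\ell_s(\theta)$ for every unit vector $\theta$. By Theorem \ref{thm:upper} and (\ref{good}), a uniformly distributed subspace has the stated property outside an event of probability $e^{-n/2}+2e^{-n}$. Split the columns of a Haar distributed orthogonal matrix into $s-2$ blocks of size $d$. Each block spans a uniformly distributed subspace, so for $n\ge n_0$ all of them have the property with positive probability.

(ii) We may assume $d\ge n/(s-2)$. Theorem \ref{thm:lower} with $\kappa=1/s$ gives $c\,n^{(s-2-n/d)/2}\le A$. Hence $s-2-n/d\le C\log A/\log n$. Multiplying by $d/(s-2)\le n$ completes the proof.\done

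\end{document}
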